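# How Many Components of a Gaussian Mixture Inner Product Space Model Can Be Estimated from Noisy Curves?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a mixture inner product space model every curve has its own finite dimension. We determine how far into its tail the distribution of this dimension can be estimated from $n$ curves with Gaussian scores, observed in white noise of level $0<\sigma\le1$. The mixture proportions are free parameters of order $k^{-\beta}$, $\beta>1$. The score variances are unknown, decreasing and of order $k^{-s}$, with $s>0$ and $s\ne1/2$. For a known basis we find the minimax relative error of every proportion, up to constants that do not depend on $n$, $k$ or $\sigma$, and the minimax Hellinger rate for the mixture density. For fixed $\sigma$ and $s>1/2$, the $k$th proportion can be estimated with vanishing relative error if and only if $k=o(n^{1/(2b+2s+1)})$, where $b=\beta+s-1$ is the decay exponent of the eigenvalues. This falls polynomially short of the ceiling $n^{1/(2b+2)}$ in the consistency theorem of Lin, Müller and Yao for noise-free curves. That ceiling is the exact threshold under fixed noise when the score variances are also known. For $s>1$, the threshold $n^{1/(2b+2s+1)}$ remains attainable when the basis is unknown and sufficiently smooth.

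*Key words and phrases:* Change Point; Functional Data Analysis; Infinite Mixture; Minimax Lower Bound; Phase Transition.

*AMS Subject Classification:* 62C20, 62G05, 62R10

## 1 Introduction

A model that gives each trajectory its own number of components raises the question of how well the distribution of this number can be learned. Lin, Müller and Yao (2018), henceforth LMY, introduced mixture inner product spaces (MIPS) for such models. A trajectory is a linear combination of the first $K$ elements of an orthonormal basis, where $K$ is random and unbounded. Its law has a density, which for general random functions is available only in surrogate form (Delaigle and Hall, 2010). The proportions $\pi_k=P(K=k)$ are the weights of this density.

Theorem 3 of LMY gives consistency for the first $O(n^{\gamma-\varepsilon})$ mixture components from fully observed curves. Here $\gamma\le1/(2b+2)$, where $b$ is the decay exponent of the eigenvalues. No lower bound is given. Their fitting algorithm and simulations also allow measurement errors, which the theorem does not cover.

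Earlier work on the dimension of noisy functional data treats a dimension shared by all curves (Hall and Vial, 2006; Li *et al.*, 2013). Transitions between sparse and dense sampling are known for means and covariances (Zhang and Wang, 2016), and minimax rates are known for eigenfunctions (Bourarach *et al.*, 2026; Yan and Yao, 2026). These results do not settle our question, because the covariance operator does not identify the proportions. The closest earlier model is the multi-path change-point model of Joseph and Wolfson (1993), who studied maximum likelihood estimation of a change-point distribution. In our problem the change becomes both rarer and weaker as its location grows, and its size is unknown. We know of no earlier minimax bounds for it.

We prove matching lower and upper bounds for Gaussian scores with polynomially decaying variances and proportions. With a known basis and variances of order $k^{-s}$, $s>1/2$, there are three regimes. In the last one, which governs any fixed noise level, the hardest alternatives have the same covariance operator, and the best estimator uses fourth moments. The number of estimable proportions is then of order $n^{1/(2b+2s+1)}$. For $s>1$ and fixed noise, this order is attained without knowing the basis, provided that the basis is smooth enough.

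The proofs build on established ideas. The lower bound combines the hypercube of Assouad (1983) with moment matching for Gaussian mixtures (Cai and Low, 2011; Wu and Yang, 2020). The estimator uses cumulative sums (Page, 1954), ratios of higher moments (Geary, 1942), and conditionally independent blocks of coordinates (Hall and Zhou, 2003).

Section 2 contains the model and the lower bound. Estimators and the resulting thresholds are in Section 3, and Section 4 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Noisy Random Elements in Mixture Inner Product Spaces

### 2.1 Model and Assumptions

Let $\Phi=(\phi_1,\phi_2,\ldots)$ be a complete orthonormal basis of a Hilbert space $H$. Fix known constants $\beta>1$, $M>1$ and $s>0$ with $s\neq1/2$. Put $\bar\pi_k=k^{-\beta}/\sum_jj^{-\beta}$.

**(B0)** $X=\sum_{j\le K}\rho_j^{1/2}Z_j\phi_j$, where the $Z_j$ are independent standard normal variables, $K$ is independent of them, and $P(K=k)=\pi_k$ for $k\ge1$.

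**(B1)** The parameter $\theta=(\pi,\rho)$ lies in the set $\Theta$ defined by $\sum_k\pi_k=1$, $\rho_1>\rho_2>\cdots$, and
$$M^{-1}\le\pi_k/\bar\pi_k\le M,\qquad M^{-1}\le k^s\rho_k\le M\qquad(k\ge1).$$

**(B2)** We observe $n$ independent copies of the process $\langle Y,h\rangle=\langle X,h\rangle+\sigma W(h)$, $h\in H$. Here $W$ is Gaussian white noise independent of $X$, and $\sigma\in(0,1]$ is known.

Assumption (B0) is the generative MIPS of LMY with Gaussian components. Assumption (B2) is the usual idealization of a number of noisy measurements per curve proportional to $\sigma^{-2}$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta,s,M$. In statements about a fixed noise level they may also depend on $\sigma$.

Write $\pi_k^*=P(K\ge k)\asymp k^{1-\beta}$. The covariance operator is $\Gamma=\sum_k\lambda_k\phi_k\otimes\phi_k$, where
$$\lambda_k=\pi_k^*\rho_k\asymp k^{-b},\qquad b=\beta+s-1.$$
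Also $\lambda_k-\lambda_{k+1}\ge\pi_k\rho_k\gtrsim k^{-b-1}$, so condition (A3) of LMY holds whenever $b>1$.

Let $S_k$ consist of the elements whose last nonzero coefficient is the $k$th. Let $\tau$ be the sum of the $k$-dimensional Lebesgue measures on these sets. The mixture density $f$ of $X$ with respect to $\tau$ equals $\pi_kf_k$ on $S_k$, where $f_k$ is the $N\{0,\operatorname{diag}(\rho_1,\ldots,\rho_k)\}$ density.

Since $\pi_k\to0$, the estimate zero already has small absolute error for large $k$. We therefore call $\pi_{k_n}$ *estimable* if some estimator satisfies $\hat\pi_{k_n}/\pi_{k_n}\to1$ in probability, uniformly over the parameter set.

### 2.2 A Lower Bound for the Mixture Proportions

The signal-to-noise ratio of the $k$th score is of order $t_k=k^{-s}/\sigma^2$. Set
$$\kappa=\sigma^{-4/(2s-1)}\quad\text{if }s>1/2,\qquad \kappa=\infty\quad\text{if }s<1/2,$$
so that $kt_k^2\ge1$ exactly when $k\le\kappa$. Define
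$$u_k=\min(1,t_k),\qquad w_k=\min(k,u_k^{-2}),\qquad g_k=\max(1,k/\kappa)^{\beta-1},$$
$$I_k=\frac{k^{-\beta}u_k^4}{g_k},\qquad \Delta_k=\min\Big(1,\frac1{nI_k}\Big).\tag{1}$$
The quantity $I_k$ plays the role of the information about $\log\pi_k$ in one curve. The table lists its three forms with an informal interpretation.

| Range | $I_k$ | What a curve with $K=k$ reveals |
|---|---|---|
| $k\le\sigma^{-2/s}$ | $k^{-\beta}$ | $K$, up to a bounded error |
| $\sigma^{-2/s}<k\le\kappa$ | $\sigma^{-8}k^{-\beta-4s}$ | $K$, up to an error of order $w_k$ |
| $k>\kappa$ | $\sigma^{-8}\kappa^{\beta-1}k^{-2\beta-4s+1}$ | only that $K$ is at least of order $\kappa$ |

**Theorem 1.** *Assume (B0)–(B2). There is $c>0$ such that, for all $n$ and $\sigma$, all weights $a_k\ge0$ with $\sum_ka_k\Delta_k<\infty$, and all estimators $\hat\pi_k$, which may use $\Phi$,*
$$\sup_{\theta\in\Theta}P_\theta\Big\{\sum_ka_k(\hat\pi_k/\pi_k-1)^2\ge c\sum_ka_k\Delta_k\Big\}\ge\frac18.$$

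For $k\ge C\kappa$, the two alternatives used for $\pi_k$ in the proof have the same covariance operator. The bound for such a proportion therefore persists when $\Gamma$ is known exactly.

## 3 Application to Functional Mixture Estimation

### 3.1 Fitting Algorithm

Suppose first that $\Phi$ is known. Put $y_j=\langle Y,\phi_j\rangle/\sigma$ and $\eta_j=\rho_j/\sigma^2$. Given $K$, the $y_j$ are independent and
$$y_j\sim N(0,\,1+\eta_j1_{j\le K}).$$
Define
$$U_j=y_j^2-1,\qquad T_k=\sum_{j=k+1}^{2k}U_j,\qquad v_j=\frac{u_j}M,\qquad D_j=\frac{v_j}{16}\Big(U_j-\frac{v_j}2\Big).$$
The average over the $n$ curves is denoted by $\mathbb P_n$. To *clip* an estimate is to project it onto the interval allowed by (B1). An undefined ratio is replaced by any point of that interval.

1. With $l=\min(k,\lfloor\kappa\rfloor)$, compute for every curve
$$A_k=1\Big\{\sum_{i<j<l}D_j\ge-1\text{ for all }0\le i<l\Big\},\qquad B_k=1\Big\{\sum_{k+2\le j\le i}D_j\le1\text{ for all }i\le2k+1\Big\}.$$
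These indicators discard curves whose dimension appears to be too small or too large, respectively.

2. Obtain $\hat\eta_k$ by clipping $\mathbb P_n(A_kU_kT_k)/\mathbb P_n(A_kT_k)$, and set $\hat\rho_k=\sigma^2\hat\eta_k$.

3. Let $\hat p_k$ be the probability that $A_k=1$ for independent $y_j\sim N(0,1+\hat\eta_j)$. Let $q_k$ be the probability that $B_k=1$ for independent standard normal $y_j$. Obtain $\hat\pi_k$ by clipping
$$\frac1{\hat p_kq_k}\,\mathbb P_n\Big\{A_kB_k\Big(\frac{U_k}{\hat\eta_k}-\frac{U_{k+1}}{\hat\eta_{k+1}}\Big)\Big\}.$$

Neither indicator uses $y_k$ or $y_{k+1}$. The moment identities behind steps 2 and 3 are therefore exact, although many individual curves are wrongly kept or discarded.

**Theorem 2.** *Assume (B0)–(B2), with $\Phi$ known. Uniformly in $\theta,n,k$ and $\sigma$,*
$$E(\hat\pi_k/\pi_k-1)^2\lesssim\Delta_k,\qquad \sum_{j\le k}E(\hat\rho_j/\rho_j-1)^2\lesssim\frac1{nI_k}.$$
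*Hence the minimax relative mean squared error for $\pi_k$ is of order $\Delta_k$.*

### 3.2 The Number of Estimable Components

The real solution of $nI_r=1$ is
$$r^*=\min\Big\{n^{1/\beta},\ (n\sigma^{-8})^{1/(\beta+4s)},\ (n\sigma^{-8}\kappa^{\beta-1})^{1/(2b+2s+1)}\Big\}.\tag{2}$$

**Corollary 1.** *Assume (B0)–(B2), with $\Phi$ known and $\sigma$ allowed to depend on $n$.*

1. *The proportion $\pi_{k_n}$ is estimable if and only if $k_n=o(r^*)$.*
2. *The vector $(\log\pi_k,\log\rho_k)_{k\le r_n}$ has a uniformly consistent estimator in Euclidean norm if and only if $nI_{r_n}/r_n\to\infty$.*
3. *The minimax risk for the mixture density satisfies*
$$\inf_{\hat f}\sup_{\theta\in\Theta}E\int(\hat f^{1/2}-f^{1/2})^2\,d\tau\asymp(r^*)^{1-\beta}.$$

Part 2 uses the kind of loss that appears in Theorem 3 of LMY. For fixed $\sigma$ and $s>1/2$, the three parts give, respectively,
$$k_n=o\big(n^{1/(2b+2s+1)}\big),\qquad r_n=o\big(n^{1/(2b+2s+2)}\big),\qquad\text{and the rate }n^{-(\beta-1)/(2b+2s+1)}.$$
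For fixed $\sigma$ and $s<1/2$, we have $r^*\asymp n^{1/(\beta+4s)}$. The exponent thus jumps from $1/(\beta+2)$ to $1/(2\beta+1)$ as $s$ crosses $1/2$.

The next result isolates the cost of not knowing the score variances.

**Proposition 1.** *Assume (B0)–(B2), with both $\Phi$ and $\rho$ known. The minimax relative mean squared error for $\pi_k$ is of order $\min\{1,1/(nI_k^\circ)\}$, where $I_k^\circ=I_k/(w_ku_k^2)$. For fixed $\sigma$ and $s>1/2$, $\pi_{k_n}$ is estimable if and only if $k_n=o(n^{1/(2b+2)})$.*

Unknown variances thus cost only a constant factor for $k\le\kappa$. Beyond $\kappa$ they divide the information by $(k/\kappa)^{2s-1}$.

### 3.3 Unknown Eigenfunctions

Let $e_1,e_2,\ldots$ be a known complete orthonormal basis, and let $\Pi_d$ be the projection onto the span of its first $d$ elements.

**(B3)** We have $s>1$. For a fixed $\alpha\ge\max\{b,\,3/(4s-4)\}$, the unknown basis satisfies $\|\phi_j-\Pi_d\phi_j\|\le M(j/d)^\alpha$ for all $j,d\ge1$.

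For a Fourier reference basis, this says that $\phi_j$ is smooth and oscillates at frequencies at most of order $j$. Constants may now also depend on $\alpha$.

**Theorem 3.** *Assume (B0)–(B3) and $n\ge2$, and put $r=n^{1/(2b+2s+1)}$. There are estimators $\tilde\pi_k$ that do not use $\Phi$ and satisfy, uniformly in $\theta,\Phi,n,k$ and $\sigma$,*
$$E(\tilde\pi_k/\pi_k-1)^2\lesssim\min\{1,(k/r)^{2b+2}\}.$$
*Consequently, for fixed $\sigma$ and unknown $\Phi$, $\pi_{k_n}$ is estimable if and only if $k_n=o(r)$. The minimax squared Hellinger risk for the distribution of $K$ is then of order $r^{1-\beta}$.*

## 4 Discussion and Concluding Remarks

The results do not contradict Theorem 3 of LMY, which concerns noise-free curves. They determine how far such a theorem can extend to noisy curves in the Gaussian model with free proportions. At a fixed noise level and for $s>1/2$, the exponent $1/(2b+2)$ cannot be reached, even with an exact principal component analysis. A parametric family for $\pi$, such as the Poisson family in the algorithm of LMY, lies outside our lower bound because its tail is determined by its leading proportions.

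Formula (2) also solves a design problem. With $m=\sigma^{-2}$, the inequality $u_k^4\le t_k$ gives $r^*\le(nm)^{1/(b+1)}$. Equality holds at $m=n^{s/\beta}$. For a known basis and a given total effort $nm$, this allocation maximizes $r^*$.

The boundary $s=1/2$ is not treated here. For an unknown basis and $\sigma\to0$, Theorem 1 still applies, but we have not proved a matching upper bound.

## Appendix: Technical Proofs

We use three elementary facts throughout.

- If $k\le\kappa$, then $w_k=u_k^{-2}$ and $g_k=1$. If $k>\kappa$, then $w_k=k$ and $u_k=t_k$.
- The sequence $k^\beta I_k$ is nonincreasing.
- Each of $t_j,u_j,w_j,g_j,I_j,\Delta_j$ varies by at most a constant factor over $k\le j\le4k$.

**Proof of Theorem 1.**

*The alternatives.* Let $c_0=2^{-s}/(4M)$. If $t_k<c_0$, then $\eta_j\le1/4$ for all $j\ge k/2$ and all $\theta\in\Theta$. For $s>1/2$, let $k_0$ be the smallest even integer with $k_0>\kappa$ and $t_{k_0}<c_0$. Since $1\le\sigma^{-2/s}\le\kappa$, we have $k_0\asymp\kappa$. For $s<1/2$, put $k_0=\infty$.

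For even $k$, let $\omega_k\in\{0,1\}$ and $\delta_k=\epsilon\bar\pi_k\Delta_k^{1/2}$, and define
$$\pi_{k-1}=\bar\pi_{k-1}+\omega_k\delta_k,\qquad \pi_k=\bar\pi_k-\omega_k\delta_k.$$
The bit $\omega_k$ changes just one tail sum, namely $\pi_k^*=\bar\pi_k^*-\omega_k\delta_k$. Put $\rho_k=k^{-s}\bar\pi_k^*/\pi_k^*$ for even $k\ge k_0$, and $\rho_j=j^{-s}$ for all other $j$. Bits with $k\ge k_0$ then leave $\Gamma$ unchanged.

The relative increase of $\rho_k$ is at most $C\epsilon/k$, whereas $\{k/(k-1)\}^s\ge1+s/k$. All these parameters therefore belong to $\Theta$ if $\epsilon$ is a small enough constant.

Fix an even $k$ and all other bits. Unprimed and primed symbols refer to $\omega_k=0$ and $\omega_k=1$, and $\delta=\delta_k$. We claim that the laws of one observation satisfy
$$\chi^2(P',P)\lesssim(\delta k^\beta)^2I_k.\tag{3}$$

*A general bound.* Let $E_0$ denote expectation when all $y_j$ are independent standard normal. Let $\ell^{(a)}$ be the likelihood ratio of $N(0,1+a)$ to $N(0,1)$. A Gaussian integral gives, for $0\le a,a'\le1/4$,
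$$E_0\{(\ell^{(a)}-1)(\ell^{(a')}-1)\}=(1-aa')^{-1/2}-1=\sum_{i\ge1}\binom{2i}{i}4^{-i}(aa')^i.\tag{4}$$
In particular, $E_0(\ell^{(a)})^2\le e^{a^2}$.

Put $\ell_j=\ell^{(\eta_j)}(y_j)$ and $L_j=\ell_1\cdots\ell_j$. The likelihood ratio of one observation is $F=\sum_j\pi_jL_j$. With $G=\sum_{j\ge k}\pi_jL_j/L_k$,
$$F'-F=L_{k-1}R,\qquad R=\delta+\ell_k'(G-\delta)-\ell_kG.$$
Here $R$ depends only on $(y_j)_{j\ge k}$, and $G$ only on $(y_j)_{j>k}$.

For a nonempty set $J\subset\{1,\ldots,k-1\}$, put $\pi(J)=\sum_{j\in J}\pi_j$. Jensen's inequality gives $1/F\le\pi(J)^{-2}\sum_{j\in J}\pi_j/L_j$. Also $E_0(L_{k-1}^2/L_j)=\prod_{j<i<k}E_0\ell_i^2$. If $\eta_i\le1/4$ for $i>\min J$, independence yields
$$\chi^2(P',P)=E_0\frac{(F'-F)^2}F\le\frac{E_0R^2}{\pi(J)}\exp\Big(\sum_{\min J<i<k}\eta_i^2\Big).\tag{5}$$

*Case 1: $t_k\ge c_0$.* Then $k<k_0$, the variances are unchanged, and $I_k\asymp k^{-\beta}$. Revealing $K$ cannot decrease the divergence, so $\chi^2(P',P)\le\delta^2/\pi_{k-1}+\delta^2/\pi_k$. This gives (3).

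*Case 2: $t_k<c_0$ and $k\le\kappa$.* The variances are again unchanged. Thus $R=\delta(1-\ell_k)$ and $E_0R^2\lesssim\delta^2u_k^2$. Take $J=\{k-\lceil w_k/2\rceil,\ldots,k-1\}$, so that $\min J\ge k/2$. The sum in (5) is at most $Cw_ku_k^2=C$, and $\pi(J)\asymp k^{-\beta}u_k^{-2}$. This gives (3).

*Case 3: $k\ge k_0$.* Write $R=R_1+R_2$, where
$$R_1=(\pi_k^*-\delta)(\ell_k'-1)-\pi_k^*(\ell_k-1),\qquad R_2=(\ell_k'-\ell_k)(G-\pi_k^*).$$
By construction, $(\pi_k^*-\delta)\eta_k'=\pi_k^*\eta_k$ and $\eta_k'-\eta_k=\eta_k'\delta/\pi_k^*$. The term $i=1$ of (4) therefore cancels in $E_0R_1^2$, and
$$E_0R_1^2\le(\pi_k^*\eta_k)^2\sum_{i\ge2}\{(\eta_k')^{i-1}-\eta_k^{i-1}\}^2\lesssim\delta^2t_k^4.$$
Identity (4) also gives $E_0(\ell_k'-\ell_k)^2\lesssim(t_k\delta/\pi_k^*)^2$.

Since $s>1/2$, we have $\sum_{i>k}\eta_i^2\lesssim kt_k^2\le1$. The variable $G/\pi_k^*$ is a convex combination of the ratios $L_j/L_k$, so
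$$E_0(G/\pi_k^*-1)^2\le\exp\Big(\sum_{i>k}\eta_i^2\Big)-1\lesssim kt_k^2.$$
The two factors of $R_2$ are independent. Hence $E_0R^2\lesssim\delta^2kt_k^4$.

Take $J=\{k_0/2,\ldots,k_0-1\}$. The sum in (5) is at most $Ck_0t_{k_0}^2\le C$, and $\pi(J)\asymp\kappa^{1-\beta}$. Thus $\chi^2(P',P)\lesssim\delta^2kt_k^4\kappa^{\beta-1}$, which is (3).

*Conclusion.* By (3), $n\chi^2(P',P)\le C\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $1/2$. If the bits are independent and uniform, every estimator of any one bit therefore errs with probability at least $1/4$.

For $j\in\{k-1,k\}$, estimate $\omega_k$ by choosing the possible value of $\pi_j$ nearest to $\hat\pi_j$. Let $\mathcal E_j$ be the event that this choice is wrong. On $\mathcal E_j$ we have $|\hat\pi_j-\pi_j|\ge\delta_k/2$, and so $(\hat\pi_j/\pi_j-1)^2\gtrsim\Delta_j$.

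Unless all weights vanish, the variable $\sum_ja_j\Delta_j1_{\mathcal E_j}/\sum_ja_j\Delta_j$ lies in $[0,1]$ and has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/8$. The supremum over $\Theta$ is at least the average over the bits. □

The upper bounds use two lemmas.

**Lemma 1.** *The probability $p_k=P(A_k=1\mid K=i)$ is the same for all $i\ge k-1$, and $P(B_k=1\mid K=i)=q_k$ for $i\le k+1$. Each of $p_k,\hat p_k,q_k$ is at least $1-e^{-1}$. Moreover,*
$$P(A_k=1,K<k)\lesssim k^{-\beta}w_kg_k,\qquad P(B_k=1,K\ge k)\lesssim k^{-\beta}w_k.$$
*In particular, $P(A_k=1)\lesssim k^{1-\beta}g_k$ and $P(A_kB_k=1)\lesssim k^{-\beta}w_kg_k$.*

*Proof.* The first sentence holds because $A_k$ uses only coordinates below $k$, and $B_k$ only coordinates above $k+1$.

Let $h=v_j/16$. If $y_j\sim N(0,1)$, then $\log Ee^{D_j}\le2h^2-hv_j/2$. If $y_j$ is centered normal with variance at least $1+v_j$, then
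$$\log Ee^{-D_j}\le-\tfrac12\log\{1+2h(1+v_j)\}+h+hv_j/2\le4h^2-hv_j/2.$$
Both bounds are at most $-v_j^2/64$, and both $\eta_j$ and $\hat\eta_j$ are at least $v_j$.

Under the laws defining $p_k$ and $\hat p_k$, the sequence $\exp(-\sum_{i<j<l}D_j)$, with $i$ decreasing from $l-1$, is thus a nonnegative supermartingale starting at one. It exceeds $e$ with probability at most $e^{-1}$. The same argument for $\exp(\sum_{k+2\le j\le i}D_j)$, with $i$ increasing, bounds $q_k$.

For $i<l$, Markov's inequality and $u_l\le1$ give
$$P(A_k=1\mid K=i)\lesssim\exp\Big(-2c\sum_{i<j\le l}u_j^2\Big).$$
Next,
$$\beta\log(l/i)-c\sum_{i<j\le l}u_j^2\le\sum_{2\le j\le\kappa}j^{-1}(2\beta-cju_j^2)_+\lesssim1.$$
Indeed, for $s>1/2$ we have $ju_j^2=\min\{j,(\kappa/j)^{2s-1}\}$, so only $j\le C$ and $\kappa/C\le j\le\kappa$ contribute. For $s<1/2$ we have $ju_j^2\ge j^{1-2s}$, so only $j\le C$ contribute. It follows that
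$$P(A_k=1,K<l)\lesssim l^{-\beta}\sum_{i<l}e^{-c(l-i)u_l^2}\lesssim l^{-\beta}u_l^{-2}.$$
If $k\le\kappa$, this is the required bound. If $k>\kappa$, then $u_l^{-2}\le l\asymp\kappa$. Adding $P(K\ge l)$ gives a bound of order $\kappa^{1-\beta}=k^{-\beta}w_kg_k$.

For $i\ge k$, Markov's inequality similarly gives
$$P(B_k=1\mid K=i)\lesssim\exp\{-c\min(i-k,k)u_k^2\}.$$
Summing against $\pi_i$ gives a bound of order $k^{-\beta}\{w_k+k\exp(-cku_k^2)\}\lesssim k^{-\beta}w_k$. □

**Lemma 2.** *Let $(U,T)$ be a random pair with $m=ET>0$, observed $n$ times independently. Let $\xi\in[x/M,Mx]$ for a known $x>0$. If $\hat\xi$ is $\mathbb P_n(UT)/\mathbb P_nT$ projected onto this interval, then*
$$E(\hat\xi/\xi-1)^2\lesssim\frac{[E\{(U-\xi)T\}]^2}{\xi^2m^2}+\frac{E\{(U-\xi)^2T^2\}}{n\xi^2m^2}+\frac{ET^2}{nm^2}.$$

*Proof.* If $\mathbb P_nT\ge m/2$, then $|\hat\xi-\xi|\le2|\mathbb P_n\{(U-\xi)T\}|/m$. The complementary event has probability at most $4ET^2/(nm^2)$, and the relative error is always at most $M^2$. □

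**Proof of Theorem 2.**

*The variances.* Given $K$, the variables $A_k,U_k,T_k$ are independent. We have $E(T_k\mid K)=0$ if $K\le k$, and $E(U_k\mid K)=\eta_k$ if $K>k$. Therefore
$$E\{(U_k-\eta_k)A_kT_k\}=0,\qquad m_k:=E(A_kT_k)=p_k\sum_{j=k+1}^{2k}\eta_j\pi_j^*\asymp k^{2-\beta}t_k.$$
Also $E(T_k^2\mid K)\lesssim k+k^2t_k^21_{K>k}$. By Lemma 1,
$$\frac{E(A_kT_k^2)}{m_k^2}\lesssim k^{\beta-1}\Big(1+\frac{g_k}{kt_k^2}\Big)\lesssim\frac{k^{\beta-1}g_k}{w_ku_k^2},$$
where the last step is checked separately for $k\le\kappa$ and $k>\kappa$.

Finally, $E\{(U_k-\eta_k)^2\mid K\}\lesssim(1+t_k)^2\lesssim\eta_k^2/u_k^2$. Lemma 2 with $T=A_kT_k$ now gives
$$E(\hat\eta_k/\eta_k-1)^2\lesssim\frac1{nI_k\,kw_k}.\tag{6}$$
Since $1/I_j\le(j/k)^\beta/I_k$ for $j\le k$, and $w_j\ge1$, summing (6) proves the second bound of the theorem. Pinsker's inequality for products of normal laws then gives
$$E(\hat p_k-p_k)^2\lesssim\sum_{j<k}E(\hat\eta_j/\eta_j-1)^2\lesssim\frac1{nI_k}.\tag{7}$$

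*The proportions.* For $j\in\{k,k+1\}$, put $\mu_j=E(A_kB_kU_j)$ and $\hat\mu_j=\mathbb P_n(A_kB_kU_j)$. Conditional independence gives $\mu_j=p_k\eta_jP(B_k=1,K\ge j)$. Hence
$$\frac{\mu_k}{\eta_k}-\frac{\mu_{k+1}}{\eta_{k+1}}=p_kq_k\pi_k,\qquad 0\le\frac{\mu_j}{\eta_j}\lesssim k^{-\beta}w_k.\tag{8}$$
Write
$$\frac{\hat\mu_j}{\hat\eta_j}-\frac{\mu_j}{\eta_j}=\frac{\hat\mu_j-\mu_j}{\hat\eta_j}+\frac{\mu_j}{\eta_j}\Big(\frac{\eta_j}{\hat\eta_j}-1\Big).$$
Clipping ensures that $\hat\eta_j\asymp t_k$. The first term therefore has second moment at most a constant times
$$\frac{P(A_kB_k=1)}{nu_k^2}\lesssim\frac{k^{-\beta}w_kg_k}{nu_k^2}=\frac{k^{-2\beta}}{nI_k^\circ}\le\frac{k^{-2\beta}}{nI_k}.\tag{9}$$
By (6), (8) and $w_k\le k$, the second term has second moment at most $Ck^{-2\beta}/(nI_k)$.

Combining these bounds with (7), (8) and $\hat p_k,q_k\ge1-e^{-1}$ gives $E(\hat\pi_k/\pi_k-1)^2\lesssim1/(nI_k)$. Clipping also bounds the relative error by a constant. The matching lower bound is Theorem 1 with a single nonzero weight. □

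**Proof of Corollary 1.** Clipping an arbitrary estimator of $\pi_k$ cannot increase its error on the original, logarithmic or square-root scale. After clipping,
$$|\hat\pi_k/\pi_k-1|\asymp|\log(\hat\pi_k/\pi_k)|\asymp|(\hat\pi_k/\pi_k)^{1/2}-1|.$$
The same holds for $\rho_k$. Theorems 1 and 2 thus apply on all three scales.

The number $I_k$ is the minimum of the three expressions in the table. Hence $nI_k$ is the minimum of the three entries of (2), each divided by $k$ and raised to the power $\beta$, $\beta+4s$ or $2b+2s+1$, respectively. So $\Delta_{k_n}\to0$ if and only if $k_n=o(r^*)$, which proves part 1. Part 2 follows from the two theorems with $a_k=1_{k\le r_n}$, because $\sum_{k\le r}\Delta_k\asymp r\Delta_r$.

For part 3, we have $\Delta_k\le(k/r^*)^\beta$ for $k\le r^*$, and $\Delta_k=1$ for $k\ge r^*$. Thus $\sum_kk^{-\beta}\Delta_k\asymp(r^*)^{1-\beta}$.

The squared Hellinger distance between $\hat f$ and $f$ is at least that between the masses they assign to the sets $S_k$. Theorem 1 with $a_k=k^{-\beta}$ gives the lower bound.

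For the plug-in function $\hat f$ built from $\hat\pi$ and $\hat\rho$,
$$\int_{S_k}(\hat f^{1/2}-f^{1/2})^2d\tau\lesssim\pi_k\Big[(\hat\pi_k/\pi_k-1)^2+\min\Big\{1,\sum_{j\le k}(\hat\rho_j/\rho_j-1)^2\Big\}\Big].$$
By Theorem 2, the expectation is at most $Ck^{-\beta}\Delta_k$. Normalizing $\hat f$ to integrate to one at most doubles the Hellinger distance. □

**Proof of Proposition 1.** Use the true $\eta_j$ and $p_k$ in step 3 of the algorithm. Only the error in (9) remains, which gives the upper bound.

For the lower bound, repeat the proof of Theorem 1 with the known $\rho$ held fixed and with $I_k^\circ$ in place of $I_k$. Cases 1 and 2 are unchanged, since $I_k^\circ\ge I_k$. In Case 3 we now have $R=\delta(1-\ell_k)$, and the same set $J$ gives
$$\chi^2(P',P)\lesssim\delta^2t_k^2\kappa^{\beta-1}=(\delta k^\beta)^2I_k^\circ.$$
For fixed $\sigma$ and $s>1/2$, we have $I_k^\circ\asymp k^{-2\beta-2s}=k^{-2b-2}$. □

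**Proof of Theorem 3.** For $k>r$, take $\tilde\pi_k=\bar\pi_k$. For smaller $k$, split the sample into halves. Norms of operators below are operator norms.

*Pilot directions.* Let $d=\lceil r^{2s-1}\rceil\le n$, and write $\Pi=\Pi_d$ and $\Pi^\perp=1-\Pi$. Let $\hat\Gamma$ be the average of $\Pi Y\otimes\Pi Y-\sigma^2\Pi$ over the first half. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be its positive eigenvalues followed by zeros, with orthonormal eigenvectors $\psi_j$.

Choose an integer $N\ge8r$ with $N\asymp r$, so large that $\lambda_N\le\lambda_j/6$ for all $j\le8r$ and all $\theta\in\Theta$. Put
$$\Gamma_N=\sum_{j\le N}\lambda_j\phi_j\otimes\phi_j,\qquad \varepsilon=\|\hat\Gamma-\Pi\Gamma\Pi\|+2\|\Pi^\perp\Gamma_N\|.$$

We use the following consequence of Wainwright (2019, Theorem 6.5). If a centered vector $V\in\mathbb R^d$ satisfies $Ee^{\langle h,V\rangle}\le e^{v\|h\|^2/2}$ for all $h$, then the second moment matrix of $n$ independent copies has mean squared operator norm error at most $Cv^2(d/n+d^2/n^2)$, with $C$ universal. Conditioning on $K$ shows that $\Pi Y$ qualifies with $v=M+1$. Bounding $\|\Pi^\perp\Gamma_N\|$ by the Hilbert–Schmidt norm and using (B3), we obtain
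$$E\varepsilon^2\lesssim\frac dn+\sum_{j\le N}j^{-2b}(j/d)^{2\alpha}\lesssim r^{-2b-2}+r^{1-2b-4\alpha(s-1)}\lesssim r^{-2b-2}.\tag{10}$$

The $j$th eigenvalue of $\Pi\Gamma\Pi$ is at most $\lambda_j$ and at least the $j$th eigenvalue of $\Pi\Gamma_N\Pi$. Also $\|\Pi\Gamma_N\Pi-\Gamma_N\|\le2\|\Pi^\perp\Gamma_N\|$. Weyl's inequality therefore gives $|\hat\lambda_j-\lambda_j|\le\varepsilon$ for $j\le N$.

Condition on the first half, fix $k\le2r$, and put $z=\varepsilon/\lambda_k$. Suppose first that $\varepsilon\le\lambda_{4k}/8$. For $j\le4k$ we then have $\hat\lambda_j\ge3\lambda_N>0$. Thus $\Pi\psi_j=\psi_j$, and
$$(\Gamma-\hat\lambda_j)\psi_j=(\Pi\Gamma\Pi-\hat\Gamma)\psi_j+\Pi^\perp\Gamma_N\psi_j+\Pi^\perp(\Gamma-\Gamma_N)\psi_j.$$
For $i>N$ we have $\lambda_i\le|\lambda_i-\hat\lambda_j|/2$. The last term therefore has at most half the norm of the left side. It follows that
$$\|(\Gamma-\lambda_j)\psi_j\|\le3\varepsilon\qquad(j\le4k).\tag{11}$$

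*The ratio estimator.* For a curve in the second half, put
$$U=\langle Y,\psi_k\rangle^2-\sigma^2,\qquad T=\sum_{3k<l\le4k}(\langle Y,\psi_l\rangle^2-\sigma^2).$$
Let $\tilde\rho_k$ be the clipped ratio of the averages of $UT$ and $T$ over this half.

Let $Q$ be the projection onto the span of $\psi_{3k+1},\ldots,\psi_{4k}$, and let $\Sigma_K=\sum_{j\le K}\rho_j\phi_j\otimes\phi_j$. By (11), $m=ET=\operatorname{tr}(Q\Gamma)\asymp k\lambda_k$. Since $Q\psi_k=0$, the Gaussian fourth moment formula gives
$$E\{(U-\rho_k)T\mid K\}=(\langle\psi_k,\Sigma_K\psi_k\rangle-\rho_k)\operatorname{tr}(Q\Sigma_K)+2\|Q\Sigma_K\psi_k\|^2.\tag{12}$$

Suppose that $K\ge2k$. For $j\le K$, monotonicity of $\rho$ and $\pi^*$ gives $|\lambda_j-\lambda_k|\ge\pi_k^*|\rho_j-\rho_k|$. For $j>K$, it gives $\lambda_k-\lambda_j\ge\rho_k(\pi_k^*-\pi_{2k}^*)\gtrsim\pi_k^*\rho_k$. Expanding (11) in the basis $\Phi$ therefore yields
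$$\|(\Sigma_K-\rho_k)\psi_k\|\lesssim\varepsilon/\pi_k^*=z\rho_k.\tag{13}$$
As $Q\Sigma_K\psi_k=Q(\Sigma_K-\rho_k)\psi_k$, the event $K\ge2k$ contributes at most $C(z\rho_km+z^2\rho_k^2\pi_k^*)\lesssim z\rho_km$ in absolute value to the expectation of (12).

Suppose instead that $K<2k$. By (13), $\langle\psi_k,\Sigma_K\psi_k\rangle\le\langle\psi_k,\Sigma_{2k}\psi_k\rangle\lesssim\rho_k$. By the Cauchy–Schwarz inequality, $\|Q\Sigma_K\psi_k\|^2\le\langle\psi_k,\Sigma_K\psi_k\rangle\operatorname{tr}(Q\Sigma_K)$. This event therefore contributes at most
$$C\rho_k\sum_{3k<l\le4k}\ \sum_{j<2k}\lambda_j\langle\psi_l,\phi_j\rangle^2.$$
For these indices, $\lambda_l/\lambda_j\le\pi_{3k}^*/\pi_{2k}^*\le1-c$ and $\lambda_j\gtrsim\lambda_k$. Hence $\lambda_j\lesssim(\lambda_j-\lambda_l)^2/\lambda_k$. By (11), the contribution is at most $C\rho_kk\varepsilon^2/\lambda_k\lesssim z^2\rho_km$.

Together, the two cases give $|E\{(U-\rho_k)T\}|\lesssim z\rho_km$.

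Because $s>1$, we have $\operatorname{tr}\Sigma_K\lesssim1$. Thus $E\{(U-\rho_k)^2\mid K\}\lesssim1$ and $E(T^2\mid K)\lesssim k$. The $L^4$ norm of a quadratic polynomial in Gaussian variables is at most three times its $L^2$ norm, so $E\{(U-\rho_k)^2T^2\}\lesssim k$. Lemma 2 gives
$$E(\tilde\rho_k/\rho_k-1)^2\lesssim z^2+k^{2b+2s-1}/n.$$

*The proportions.* Let $\tilde\pi_k^*$ be $\hat\lambda_k/\tilde\rho_k$ projected onto $[\bar\pi_k^*/M,M\bar\pi_k^*]$. Its conditional relative mean squared error obeys the same bound. If $\varepsilon>\lambda_{4k}/8$, that bound holds trivially, since $z\gtrsim1$ and the relative error is bounded.

For $k\le r$, obtain $\tilde\pi_k$ by clipping $\tilde\pi_k^*-\tilde\pi_{k+1}^*$. Using $\pi_k^*\asymp k\pi_k$, averaging over the first half and applying (10), we get
$$E(\tilde\pi_k/\pi_k-1)^2\lesssim k^{2b+2}E\varepsilon^2+k^{2b+2s+1}/n\lesssim(k/r)^{2b+2}.$$
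The Hellinger bound follows by summing and normalizing as in Corollary 1. The reference basis itself satisfies (B3), so Theorem 1 supplies both matching lower bounds for fixed $\sigma$. □

## References

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I* **296** 1021–1024.

BOURARACH, N., PICARD, F., RIVOIRARD, V. and ROCHE, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. *arXiv:2605.06417*.

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* **39** 1012–1041.

DELAIGLE, A. and HALL, P. (2010). Defining probability density for a distribution of random functions. *The Annals of Statistics* **38** 1171–1193.

GEARY, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* **47** 63–76.

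HALL, P. and VIAL, C. (2006). Assessing the finite dimensionality of functional data. *Journal of the Royal Statistical Society B* **68** 689–705.

HALL, P. and ZHOU, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *The Annals of Statistics* **31** 201–224.

JOSEPH, L. and WOLFSON, D. B. (1993). Maximum likelihood estimation in the multi-path change-point problem. *Annals of the Institute of Statistical Mathematics* **45** 511–530.

LI, Y., WANG, N. and CARROLL, R. J. (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association* **108** 1284–1294.

LIN, Z., MÜLLER, H.-G. and YAO, F. (2018). Mixture inner product spaces and their application to functional data analysis. *The Annals of Statistics* **46** 370–400.

PAGE, E. S. (1954). Continuous inspection schemes. *Biometrika* **41** 100–115.

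WAINWRIGHT, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48** 1981–2007.

YAN, S. and YAO, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. *arXiv:2611.24228*.

ZHANG, X. and WANG, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics* **44** 2281–2321.
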